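\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Hypergraph Clustering Based on Absorbing PageRank\\
in Nearly Linear Work and Polylogarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conductance measures how well a vertex set of a hypergraph is separated from the rest.
Takai, Miyauchi, Ikeda, and Yoshida proposed finding sets of small conductance with a nonlinear personalized PageRank. Their square-root guarantees depend on extra hypotheses, and their global algorithm computes PageRank from every vertex.
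We give two randomized algorithms that need no such hypothesis and take nearly linear work and polylogarithmic depth, whatever the sizes of the hyperedges.
The local algorithm receives any seed vertex and a fraction $\mu\le 1/2$. It returns a set that contains the seed, has at most a $\mu$ fraction of the total volume, and has conductance $O(\sqrt{\phi/\mu})$, where $\phi$ is the optimum under the same two constraints.
The global algorithm returns a set of conductance $O(\sqrt{\phi_H})$, where $\phi_H$ is the conductance of the hypergraph.
The hidden constants are absolute, and both algorithms reduce to solving linear systems on graphs.
\end{abstract}

\section{Introduction}

A basic way to understand a network is to look for a set of vertices that is only loosely attached to the rest, and \emph{conductance} is the standard measure of this.
For graphs the problem has a good solution. Cheeger's inequality~\cite{AM85} and a parallel Laplacian solver~\cite{PS14} give a set whose conductance is at most a constant times the square root of the optimum, in nearly linear work and polylogarithmic depth.
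Personalized PageRank (PPR) gives related guarantees around a seed vertex~\cite{ACL06}.

Hypergraphs are harder. Replacing hyperedges by cliques or stars loses a factor that grows with the largest hyperedge size $r$, and the Laplacian that represents hypergraph cuts faithfully is nonlinear~\cite{CLTZ18}.

Takai, Miyauchi, Ikeda, and Yoshida~\cite{TMIY20} used the PPR of this nonlinear Laplacian for two problems.
Let $H=(V,E,w)$ have $n$ vertices and size $p=\sum_{e\in E}|e|$, and let $T_H$ be the time needed for one PPR vector.
In \emph{local clustering} we seek a set that contains a seed $v$ and has volume at most $\mu\,\vol(V)$; the optimal conductance is denoted by $\phi^\mu_{H,v}$.
Their Theorem~5 asserts conductance $O\bigl(\sqrt{\phi^\mu_{H,v}}\bigr)$ in time $\widetilde O(T_H+p)$. It requires $v$ to be an interior vertex of an optimal set, and it may exceed the volume bound by the maximum degree.
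In \emph{global clustering} there is no constraint, and the optimum is $\phi_H$.
Their Theorem~9 asserts conductance $O(\sqrt{\phi_H})$ in time $\widetilde O(n(T_H+p))$. Its proof assumes an inequality about averaged PPR vectors (the hypothesis of their Lemma~10).

There is also a gap in that analysis.
The local theorem and the sufficient conditions for the global hypothesis both use their Proposition~3, which is false.
In fact their local algorithm can return a set of constant conductance when $\phi^{1/2}_{H,v}=O(1/n^2)$, even for a graph and an interior seed (Appendix~\ref{app:example}).

In this paper we prove square-root guarantees for both problems with different algorithms.
We keep the \emph{linear} PPR of the star expansion and let the walk be absorbed at vertices.
Each hyperedge has a small budget of absorption, which it spends on those of its vertices where the PPR is largest.
Adding absorption can only lower the PPR. Because of this monotonicity, all hyperedges can spend their budgets simultaneously, in polylogarithmically many rounds.

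Our results are the following.
\begin{itemize}
\item \textbf{Local clustering (Theorem~\ref{thm:local}).} For every feasible seed, we find a set that contains it, has volume at most $\mu\,\vol(V)$ with no slack, and has conductance $O\bigl(\sqrt{\phi^\mu_{H,v}/\mu}\bigr)$. For each fixed $\mu$, this is the conductance bound stated in~\cite{TMIY20}, without the interior hypothesis and without the excess volume.
\item \textbf{Global clustering (Theorem~\ref{thm:global}).} We find a set of conductance $O(\sqrt{\phi_H})$ unconditionally. The result extends to balanced cuts.
\item \textbf{Cost.} Both algorithms take $\widetilde O(p)$ work and polylogarithmic depth, uniformly in $\mu$, $r$, and the optimal conductance. Thus the term $T_H$ and the factor $n$ disappear.
\end{itemize}
Some dependence on $\mu$ is unavoidable under the Small-Set Expansion Hypothesis~\cite{RS10} (see~\cite[Section~4]{KL12}). Under the same hypothesis the square root is best possible for balanced cuts, already in graphs~\cite{RST12}.
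As in~\cite{TMIY20}, the word ``local'' describes the objective: our algorithms read the whole input.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:ppr} introduces PPR with absorption, and Section~\ref{sec:key} states the key lemma relating it to conductance.
Sections~\ref{sec:local} and~\ref{sec:global} treat local and global clustering, and Section~\ref{sec:conclusion} concludes.
The proofs for Sections~\ref{sec:ppr} and~\ref{sec:key} are in the appendices.

\section{Related Work}\label{sec:related}

Known algorithms with a conductance guarantee for hypergraphs fall into three groups.

The first group solves a semidefinite program.
Chan et al.~\cite{CLTZ18} obtain conductance $O(\sqrt{\phi_H\log r})$.
Louis and Makarychev~\cite{LM16} study small sets, measured by cardinality and with no seed. For regular $r$-uniform hypergraphs with optimum $\phi$, they find a set of at most $(1+\epsilon)\mu n$ vertices and conductance
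\[
O_\epsilon\Bigl(\mu^{-1}\,\mathrm{polylog}(1/\mu)\,\bigl(\sqrt{\phi\log r/r}+\phi\bigr)\Bigr),
\]
and they also treat non-uniform hypergraphs.
Hence a square-root bound that does not grow with $r$ was already available in polynomial time, at least in the regular case.
Compared with this work, we reduce the cost to nearly linear, reduce the factor $\mu^{-1}$ to $\mu^{-1/2}$, allow a seed, and meet the volume bound exactly. Their bound can be smaller than ours when all hyperedges are large.
For graphs and for bounded $r$, a polylogarithmic dependence on $1/\mu$ is known if the volume bound may be violated~\cite{RST10,CLTZ18}.

The second group computes maximum flows.
Chen, Orecchia, and Tani~\cite{COT23} and Veldt~\cite{Vel23} obtain conductance $O(\phi_H\log n)$ by cut-matching games.
Lau, Tung, and Wang~\cite{LTW24} give fast algorithms for an $O(\sqrt{\log n})$ approximation and for the Cheeger-type bound of~\cite{LTW23}, which has a factor $\sqrt{\log r}$.
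A recent preprint~\cite{Flow26} announces maximum flow in nearly linear time, which speeds up these methods but does not remove the logarithms from their guarantees.
We know of no way to compute the required vertex-capacitated flows in nearly linear work and polylogarithmic depth.

The third group uses diffusions and eigenvectors.
Yoshida~\cite{Yos26} approximates the nonlinear PPR of~\cite{TMIY20} in almost linear time.
The linear Laplacian studied by Kamal and Bagchi~\cite{KB26} gives conductance $O(\sqrt{r\phi_H})$.
The seeded guarantees of Liu et al.~\cite{LVSLG21} and Ameranis et al.~\cite{ACDOT23} assume that a suitable distribution of seeds exists.
That of Fountoulakis, Li, and Yang~\cite{FLY21} does not depend on $r$, but it degrades with the fraction of the target covered by the seed set.

We use several existing ideas.
Random walks with vertex-dependent absorption appear in~\cite{WLSWC12}.
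Our rule for choosing the absorption follows the multiplicative increments of parallel positive linear programming~\cite{LN93,You01} and the decreasing thresholds of~\cite{BV14}.
The outer loop is the matrix multiplicative weights method with random projections~\cite{AK16}, which Orecchia, Sachdeva, and Vishnoi~\cite{OSV12} used for balanced cuts in graphs.
The rounding labels vertices by short random words, as orthogonal separators do~\cite{CMM06,LM16}, with letters obtained from the hash function of~\cite{DIIM04}.

\section{Preliminaries}\label{sec:pre}

\subsection{Hypergraphs}
Let $H=(V,E,w)$ be a hypergraph. Singleton and repeated hyperedges are allowed.
We scale the input so that its smallest weight is $1$.
We write $d_u=\sum_{e\ni u}w(e)$, assumed positive and hence at least $1$, and put $\vol(S)=\sum_{u\in S}d_u$ and $\Lambda=\vol(V)$.
A set $S$ \emph{cuts} $e$ if it contains some but not all vertices of $e$, and $\cut(S)=\cut_H(S)$ is the total weight of the hyperedges it cuts. Then
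\[
\phi_H(S)=\frac{\cut(S)}{\min\{\vol(S),\vol(V\setminus S)\}},\qquad
\phi_H=\min_{\emptyset\ne S\subsetneq V}\phi_H(S).
\]
The function $\cut$ is subadditive and invariant under complementation, and $\cut(S)\le\vol(S)$.
We take the input to be connected, so all its conductances lie in $[1/\Lambda,1]$. Our subroutines do not need connectivity.

The \emph{restriction} $H[A]$ has vertex set $A$ and a hyperedge $e\cap A$ of weight $w(e)$ for each $e$ that meets $A$. Degrees are unchanged. For $C\subseteq V$ and $S\subseteq A$,
\begin{equation}\label{eq:restrict}
\cut_{H[A]}(C\cap A)\le\cut_H(C),\qquad \cut_H(S)\le\cut_{H[A]}(S)+\cut_H(A).
\end{equation}

\subsection{Cost model and known tools}
Let $N=2+p\max_e w(e)$, always measured on the original input. All numerical parameters below lie between $N^{-O(1)}$ and $N^{O(1)}$.
The notation $\widetilde O$ hides powers of $\log N$, and we count arithmetic operations.
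A procedure is \emph{efficient} if, on a hypergraph of size $p'$, it takes $\widetilde O(p')$ work and $\widetilde O(1)$ depth.
``With high probability'' (w.h.p.) means with probability at least $1-N^{-c}$, for a constant $c$ as large as we wish. We take union bounds over $N^{O(1)}$ such events without comment.

We use three known results.
\begin{itemize}
\item A positive definite, symmetric, diagonally dominant linear system with $p'\le N^{O(1)}$ nonzero entries and condition number $N^{O(1)}$ can be solved w.h.p.\ to relative error $N^{-c}$ in $\widetilde O(p')$ work and $\widetilde O(1)$ depth~\cite{PS14}.
\item For fixed $\delta>0$ and a suitable $q=O(\log N)$, a matrix with $q$ rows and independent $\mathcal N(0,1/q)$ entries preserves, w.h.p., all squared distances among $N$ given points up to a factor $1\pm\delta$ (the Johnson--Lindenstrauss lemma; see~\cite{IM98}).
\item Self-adjoint operators satisfy $\tr\exp(G+M)\le\tr(\exp(G)\exp(M))$ (the Golden--Thompson inequality; see~\cite{Bha97}).
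\end{itemize}
We also use the following \emph{packing step}. Disjoint sets, each of volume at most $k$ and of total volume $Z$, can be merged efficiently into at most $1+2Z/k$ sets of volume at most $k$.
To do so, lay them out as consecutive intervals on a line and mark the multiples of $k$. Merge the sets lying between two consecutive marks, and leave alone each set that straddles a mark.

\subsection{Sweep cuts}
A \emph{field} is a map $x\colon V\to\RR^q$. We write $|\cdot|$ for the Euclidean norm, and
\[
\langle x,x'\rangle=\sum_{u\in V}d_u\,x(u)\cdot x'(u),\qquad \|x\|^2=\langle x,x\rangle .
\]
Operators on $\RR^V$ act on fields coordinatewise. Self-adjointness and the order $\preceq$ refer to this inner product.

Given $x$, the \emph{sweep cuts} of a set $U$ are $U_\tau=\{u\in U:|x(u)|^2>\tau\}$ for $\tau\ge0$. Note that $\int_0^\infty\vol(V_\tau)\,d\tau=\|x\|^2$.
For a family $\cU$ of disjoint sets, let
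\[
\vol_\cU(\tau)=\sum_{U\in\cU}\vol(U_\tau),\qquad \cut_\cU(\tau)=\sum_{U\in\cU}\cut(U_\tau).
\]
There are at most $p$ pairs $(e,U)$ with $e\cap U\neq\emptyset$, and for each of them the values of $\tau$ at which $U_\tau$ cuts $e$ form an interval.
So both step functions can be computed efficiently by sorting and prefix sums. Whenever we obtain a value of $\tau$ by averaging, the algorithm finds it by inspecting these functions.

\section{Personalized PageRank with Absorption}\label{sec:ppr}
This section defines our variant of PPR and explains how to compute it. The proofs are in Appendix~\ref{app:ppr}.

\subsection{Basic properties}
Fix a parameter $\phi>0$, which is a guess for the target conductance. For a field $x$ and a hyperedge $e$, put
\[
\bar x_e=\frac1{|e|}\sum_{u\in e}x(u),\qquad
\sigma_e^2=\sum_{u\in e}|x(u)-\bar x_e|^2,\qquad
\gamma_e=w(e)\min\{1,\phi|e|\},
\]
and define
\[
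\cE(x)=\sum_{e\in E}\frac{w(e)}{|e|}\sigma_e^2,\qquad
\cT(x)=\sum_{e\in E}\gamma_e\max_{u\in e}|x(u)|^2 .
\]
The form $\cE$ is the energy of the \emph{star expansion}, in which each $e$ becomes a new vertex joined to its members by edges of weight $w(e)/|e|$.
It hardly notices a few exceptional vertices in a large hyperedge, and $\cT$ makes up for this.

\begin{lem}\label{lem:sweep}
Every field $x$ satisfies
$\int_0^\infty\cut(V_\tau)\,d\tau=O\bigl((\cE(x)+\cT(x))/\sqrt\phi+\sqrt\phi\,\|x\|^2\bigr)$.
\end{lem}

We replace $\cT$ by a quadratic form. For $h\in\RR^V_{\ge0}$, let $\cE_h(x)=\cE(x)+\sum_u h(u)|x(u)|^2$. We call $h$ \emph{admissible} if
\[
h(u)=\sum_{e\ni u}\gamma_e\lambda_{e,u}\quad\text{with }\lambda_{e,u}\ge0\text{ and }\sum_{u\in e}\lambda_{e,u}\le4\text{ for every }e .
\]
For a seed field $\xi$ and teleportation rates $a\in\RR^V_{>0}$, let
\[
J_h(x)=\cE_h(x)+\sum_{u\in V}a_u|x(u)-\xi(u)|^2 .
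\]
The \emph{absorbing PPR} $x_h$ is the minimizer of $J_h$, and $F(h)=J_h(x_h)$.
When $a_u=\alpha d_u$ for all $u$, we write $x_h=P_h\xi$. The operator $P_0$ is the usual degree-normalized PPR operator of the two-step walk on the star expansion.

\begin{prop}\label{prop:basic}
\begin{enumerate}
\item[(a)] Suppose $\xi\ge0$ and $|\xi(u)|\le1$ for all $u$. Then $x_h\ge0$, $|x_h(u)|\le1$ for all $u$, and every entry of $x_h$ is non-increasing in $h$.
\item[(b)] If $0\le g\le h$, then $F(h+g)\ge F(h)+\frac12\sum_u g(u)|x_h(u)|^2$.
\item[(c)] The operator $P_h$ is self-adjoint, has nonnegative entries and row sums at most $1$, and satisfies $0\preceq P_h\preceq I$.
\item[(d)] If $h$ is admissible and $\cut(C)\le\phi\,\vol(C)$, then $\cE_h(\one_C)\le9\phi\,\vol(C)$ and $\|\one_C-P_h\one_C\|^2\le(9\phi/\alpha)\vol(C)$.
\end{enumerate}
\end{prop}

Part (d) plays the role of the leak bounds in~\cite{TMIY20}. It holds for every admissible $h$, with no further hypothesis.

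\subsection{Computation}
For a given $h$, each coordinate of $x_h$ is obtained from one diagonally dominant system on the star expansion, with $O(p)$ nonzero entries and condition number $N^{O(1)}$. The next lemma finds a good $h$.

\begin{lem}\label{lem:absorb}
Suppose $\xi\colon V\to\RR^q_{\ge0}$ satisfies $|\xi(u)|\le1$ for all $u$, and $q=O(\log N)$.
An efficient procedure that solves $O(q\log^2N)$ linear systems finds, w.h.p., an admissible $h$ with $\cT(x_h)\le12F(h)+\phi$.
\end{lem}

The proof of this lemma allows for inexact solutions. Elsewhere we write as if linear systems were solved exactly, and Appendix~\ref{app:precision} justifies this.

\section{Personalized PageRank and Conductance}\label{sec:key}
The following lemma is the source of both clustering algorithms. It is proved in Appendix~\ref{app:key}.
A \emph{test} is any procedure that receives a vertex set and accepts or rejects it.

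\begin{lem}\label{lem:key}
Fix a constant $\eta\in(0,1/2]$. There is a procedure \textsc{Search} that receives $H$, numbers $\phi,s>0$ and $0<k\le\Lambda$, and a test.
It runs for $O(\log N)$ rounds, and in each round it applies the test to disjoint sets of volume greater than $k$. Apart from the tests, it is efficient and solves $O(\log^4N)$ linear systems.

It either fails, or returns a field $x$ with $\|x\|\le1$ and a family $\cU$ of at most $3\Lambda/k$ disjoint sets. Each of these sets has volume at most $k$ or was accepted, and with $\theta=2/(\eta s)$ we have
\begin{align}
\int_0^\infty\cut(V_\tau)\,d\tau&=O(\sqrt\phi),\label{eq:K1}\\
\int_0^\infty\cut_\cU(\tau)\,d\tau&=O\bigl(\sqrt{\phi\Lambda/k}\bigr),\label{eq:K2}\\
\int_0^\theta\vol_\cU(\tau)\,d\tau&\ge\eta/128.\label{eq:K3}
\end{align}
Suppose that a set $C$ has $\vol(C)\ge s$ and $\cut(C)\le\phi\,\vol(C)$, and that w.h.p.\ every rejected set $A$ has $\vol(A\setminus C)\ge\eta\,\vol(A)$. Then w.h.p.\ \textsc{Search} does not fail.
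\end{lem}

By \eqref{eq:K2} and \eqref{eq:K3}, some sweep cut has a small ratio of cut to volume. The upper limit $\theta$ will let us bound its volume from below. The test says which large sets may be ignored, namely those that are not almost contained in the target.

\section{Local Clustering}\label{sec:local}
For $\mu\in(0,1/2]$ and a vertex $v$ with $d_v\le\mu\Lambda$, let
\[
\phi^\mu_{H,v}=\min\{\phi_H(C): v\in C,\ \vol(C)\le\mu\Lambda\}.
\]

\begin{thm}\label{thm:local}
Given $H$, $\mu$, and any such $v$, the algorithm \textsc{LocalClustering} takes $\widetilde O(p)$ work and $\widetilde O(1)$ depth and returns a set $S$ with $v\in S$ and $\vol(S)\le\mu\,\vol(V)$. With high probability,
\[
\phi_H(S)=O\Bigl(\sqrt{\phi^\mu_{H,v}/\mu}\Bigr).
\]
\end{thm}

\subsection{Algorithm}
An optimal set may consist of a neighborhood of $v$ and a distant part that supplies most of the volume. We find the two separately, with the subroutines \textsc{Root} (Lemma~\ref{lem:root}) and \textsc{Cluster} (Lemma~\ref{lem:cluster}).

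\medskip\noindent\textsc{LocalClustering}$(H,v,\mu)$.
Put $k=\mu\Lambda$ and record $\{v\}$. For all powers of two $\phi\in[1/\Lambda,1]$ and $s\in[1,k]$, do the following, abandoning the pair $(\phi,s)$ if a subroutine fails.
\begin{enumerate}
\item Compute $(A,A')=\textsc{Root}(H,v,\phi,s)$ and record $A'$.
\item Put $k'=k-\vol(A')$. If $s/2\le k'\le\vol(V\setminus A)$, compute $S=\textsc{Cluster}(H[V\setminus A],4\phi,s/2,k')$ and record $A'\cup S$.
\end{enumerate}
Among the recorded sets that contain $v$ and have volume at most $k$, return one of least conductance.

\subsection{Removing excess volume}
To meet the volume bound exactly, we must be able to trim a set that is slightly too large. We remove the excess in pieces of decreasing size. The next lemma says that each piece is either cheap or large enough to be the last one.

\begin{lem}\label{lem:piece}
There are an absolute constant $K\ge1$ and an efficient procedure $\textsc{Piece}(H,\kappa,s)$, defined for $\kappa>0$ and $0<4s\le\Lambda$, that either fails or returns a set $S$ with $s/K\le\vol(S)\le Ks$ such that
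\begin{enumerate}
\item[(i)] $\cut(S)\le K\sqrt{\kappa s}$, or
\item[(ii)] $\cut(S)\le K\sqrt{\kappa\Lambda}$ and $\vol(S)\ge2s$.
\end{enumerate}
If some set $D$ has $s\le\vol(D)\le2s$ and $\cut(D)\le\kappa$, then w.h.p.\ the procedure does not fail.
\end{lem}

\begin{proof}
Run \textsc{Search} with $\eta=1/2$, $\phi=\kappa/s$, the given $s$, $k=4s$, and the test that always rejects.
A set of volume greater than $4s$ has at least half of its volume outside $D$. So if $D$ exists, then w.h.p.\ \textsc{Search} does not fail.
Suppose it returns $x$ and $\cU$. Here $\theta=4/s$, and the right side of \eqref{eq:K3} is $2^{-8}$. Put $\tau_0=2^{-14}/s$.

Assume first that $\int_{\tau_0}^\theta\vol(V_\tau)\,d\tau\ge2^{-9}$.
By \eqref{eq:K1}, $\int_{\tau_0}^\theta(s+\cut(V_\tau)/\sqrt\phi)\,d\tau=O(1)$. Hence some $\tau\in[\tau_0,\theta]$ satisfies
\[
s+\cut(V_\tau)/\sqrt\phi=O(\vol(V_\tau)).
\]
Since $\vol(V_\tau)\le1/\tau_0=O(s)$, the set $V_\tau$ has volume $\Theta(s)$ and satisfies (i).

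Otherwise $\int_0^{\tau_0}\vol_\cU(\tau)\,d\tau\ge2^{-9}$, and so $\int_0^{\tau_0}(\vol_\cU(\tau)-16s)\,d\tau\ge2^{-10}$.
By \eqref{eq:K2}, there is a $\tau$ with
\[
Z:=\vol_\cU(\tau)\ge16s\quad\text{and}\quad\cut_\cU(\tau)=O\bigl(Z\sqrt{\kappa\Lambda}/s\bigr).
\]
Lay out the sets $U_\tau$, each of volume at most $4s$, as consecutive intervals of $[0,Z)$.
For each integer $0\le j<\lfloor Z/(6s)\rfloor$, merge those that start in $[6sj,6s(j+1))$.
This gives at least $Z/(12s)$ disjoint unions, each of volume between $2s$ and $10s$. The one with the smallest cut satisfies (ii).
\end{proof}

\begin{lem}\label{lem:trim}
Let $\eta_0=1/(32(K+2))$. There is an efficient procedure $\textsc{Trim}(H,\kappa)$ that returns a set $T$ with $\vol(T)\le\Lambda/16$ and $\cut(T)=O(\sqrt{\kappa\Lambda})$.
If a set $D$ has $\vol(D)\le\eta_0\Lambda$ and $\cut(D)\le\kappa$, then w.h.p.\ $\vol(T)\ge\vol(D)$.
\end{lem}

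\begin{proof}
Start with $T=\emptyset$, and go through the scales $s=\eta_0\Lambda,\eta_0\Lambda/2,\dots$ while $s\ge1/2$.
At scale $s$, repeatedly call $\textsc{Piece}(H[V\setminus T],\kappa,s)$ and add its output to $T$.
When a call fails, move to the next scale. As soon as the sets added at the current scale have total volume at least $2s$, stop altogether.

Each scale makes $O(1)$ calls and adds volume at most $(K+2)s$. So $\vol(T)\le2(K+2)\eta_0\Lambda=\Lambda/16$ throughout. In particular $4s\le\vol(V\setminus T)$, as \textsc{Piece} requires.
By \eqref{eq:restrict} and complementation, adding $S$ raises $\cut(T)$ by at most $\cut_{H[V\setminus T]}(S)$.
The pieces of type (i) contribute $O(\sum_s\sqrt{\kappa s})=O(\sqrt{\kappa\Lambda})$. There is at most one piece of type (ii), because it stops the procedure.

For the last claim, we show that $\vol(D\setminus T)\le2s$ when scale $s$ is reached. This holds initially.
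By \eqref{eq:restrict}, the set $D\setminus T$ has cut at most $\kappa$ in $H[V\setminus T]$. So w.h.p.\ a call at scale $s$ fails only if $\vol(D\setminus T)<s$, which is the claim for the next scale.
If the procedure stops during scale $s$, the volume added at this scale is at least the volume that $D\setminus T$ had at its start. Hence $\vol(T)\ge\vol(D)$.
If the scales run out, then $\vol(D\setminus T)<1$, and so $D\subseteq T$.
\end{proof}

\subsection{The two subroutines}
We first solve the problem without a seed, using \textsc{Trim} as the test.

\begin{lem}\label{lem:cluster}
Let $0<s\le k\le\Lambda$ and $\psi=\sqrt{\phi\Lambda/k}$. There is an efficient procedure $\textsc{Cluster}(H,\phi,s,k)$ that either fails or returns a set $S$ with
\[
\vol(S)\le k\quad\text{and}\quad s+\cut(S)/\psi=O(\vol(S)).
\]
If some set $C$ has $s\le\vol(C)\le k$ and $\cut(C)\le\phi\,\vol(C)$, then w.h.p.\ the procedure does not fail.
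\end{lem}

\begin{proof}
Run \textsc{Search} with $\eta=\eta_0$ and the following test. Given $A$, compute $T_A=\textsc{Trim}(H[A],\phi k)$, and accept if $\vol(A\setminus T_A)\le k$.
The restrictions tested in one round have total size at most $p$, so the whole run is efficient.

Suppose $C$ exists and $\vol(A\setminus C)\le\eta_0\vol(A)$. Lemma~\ref{lem:trim} with $D=A\setminus C$ gives $\vol(A\setminus T_A)\le\vol(A\cap C)\le k$ w.h.p., and $A$ is accepted. Therefore w.h.p.\ \textsc{Search} does not fail.

Now suppose it returns $x$ and $\cU$. By \eqref{eq:K2}, \eqref{eq:K3}, and $\theta s=O(1)$, some $\tau\le\theta$ satisfies
\[
s+\cut_\cU(\tau)/\psi=O(Z),\qquad\text{where }Z=\vol_\cU(\tau).
\]
Consider $A\in\cU$ with $\vol(A_\tau)>k$. This set was accepted, so $\vol(T_A)\le\vol(A\setminus T_A)\le k$. Thus $\vol(A)\le2k$ and $\cut_{H[A]}(T_A)=O(\sqrt\phi\,k)$.
Replace $A_\tau$ by $A_\tau\cap T_A$ and $A_\tau\setminus T_A$. By \eqref{eq:restrict}, each of the two has cut at most
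\[
\cut(A_\tau)+\cut_{H[A]}(T_A)=\cut(A_\tau)+O(\psi\,\vol(A_\tau)).
\]
We now have disjoint sets of volume at most $k$, with total volume $Z$ and total cut $O(\psi Z)$.
Pack them into at most $1+2Z/k$ sets $S$ of volume at most $k$. Since $s\le k$, the sum of $s+\cut(S)/\psi$ over these sets is at most $s+2Z+O(Z)=O(Z)$. Their volumes sum to $Z$, so one of them is as required.
\end{proof}

Next we cut out a neighborhood of the seed.

\begin{lem}\label{lem:root}
There is an efficient procedure $\textsc{Root}(H,v,\phi,s)$, defined for $s\ge1$, with the following property.
Suppose $v\in C$, $s\le\vol(C)\le2s$, and $\cut(C)\le\phi\,\vol(C)$. Then w.h.p.\ it returns sets $A'\subseteq A$ with $v\in A'$ and
\[
\cut(A),\ \cut(A')=O(\sqrt\phi\,s),\qquad \vol(A)-s/4\le\vol(A')\le\vol(A\cap C).
\]
\end{lem}

\begin{proof}
Put $\alpha=4\phi/\eta_0$ and $F_0=2(9\phi+\alpha)s$.
Apply Lemma~\ref{lem:absorb} with $\xi=\one_{\{v\}}$, $a_v=16F_0$, and $a_u=\alpha d_u$ for $u\ne v$. Let $x=x_h$, so that $0\le x\le1$.
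Let $A$ be the set of smallest cut among the $V_\tau$ with $\tau\in[1/4,1/2]$. The procedure fails if $v\notin A$.

By Proposition~\ref{prop:basic}(d), $F(h)\le J_h(\one_C)\le F_0$. Hence $x(v)\ge3/4$, which gives $v\in A$. Also $\cE(x)+\cT(x)=O(\phi s)$.

Now compare $x$ with the pointwise product $x\one_C$. Passing to $x\one_C$ can raise only those terms of $\cE$ that belong to hyperedges cut by $C$, and each such term is at most $w(e)/4$. The absorption term does not increase. Since $x$ minimizes $J_h$,
\[
\alpha\sum_{u\notin C}d_u\,x(u)^2\le\cut(C)/4\le\phi s/2 .
\]
It follows that $\vol(A\setminus C)\le\eta_0s/2$, $\vol(A)\le3s$, and $\|x\|^2\le3s$. Lemma~\ref{lem:sweep} then gives $\cut(A)=O(\sqrt\phi\,s)$.

Let $H'$ be $H[A]$ with an added hyperedge $\{v\}$ of weight $s$. Its total volume lies in $[s,4s]$.
Compute $T=\textsc{Trim}(H',2\phi s)$ and put $A'=A\setminus T$.
The volume of $T$ in $H'$ is at most $s/4$, so $v\notin T$ and $\vol(A')\ge\vol(A)-s/4$.
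Lemma~\ref{lem:trim} with $D=A\setminus C$ gives $\vol(A')\le\vol(A\cap C)$.
Finally, $\cut(A')\le\cut(A)+\cut_{H'}(T)=O(\sqrt\phi\,s)$ by \eqref{eq:restrict}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
The algorithm makes $O(\log^2N)$ calls to efficient procedures, and its output is feasible by construction.

Let $C$ be an optimal set. Consider the pair $(\phi,s)$ with $\phi_H(C)\le\phi<2\phi_H(C)$ and $s\le\vol(C)<2s$, and let $A,A'$ be given by Lemma~\ref{lem:root}.
The set $A'$ is feasible, because $\vol(A')\le\vol(C)\le k$. If $\vol(A')\ge s/4$, then $\phi_H(A')=O(\sqrt\phi)$ and we are done.

Otherwise $\vol(A)<s/2$. In this case $3k/4\le k'\le k\le\vol(V\setminus A)$, and
\[
s/2\le\vol(C\setminus A)=\vol(C)-\vol(A\cap C)\le k-\vol(A')=k'.
\]
In $H[V\setminus A]$, the cut of $C\setminus A$ is at most $2\phi s\le4\phi\,\vol(C\setminus A)$.
By Lemma~\ref{lem:cluster}, w.h.p.\ Step~2 finds a set $S$ with $\Omega(s)\le\vol(S)\le k'$ and $\cut_{H[V\setminus A]}(S)=O(\sqrt{\phi/\mu})\,\vol(S)$.
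The set $A'\cup S$ contains $v$ and has volume at most $k\le\Lambda/2$. By \eqref{eq:restrict},
\[
\cut(A'\cup S)\le\cut(A')+\cut(A)+\cut_{H[V\setminus A]}(S)=O\bigl(\sqrt{\phi/\mu}\bigr)\,\vol(S).
\]
Since $\phi<2\phi^\mu_{H,v}$, this proves the theorem.\qed

\section{Global Clustering}\label{sec:global}
Without a seed or a volume bound, no trimming is needed.

\begin{thm}\label{thm:global}
Given $H$ and $s\ge1$, the algorithm \textsc{GlobalClustering} takes $\widetilde O(p)$ work and $\widetilde O(1)$ depth and solves $O(\log^5N)$ linear systems.
If $C$ is a set with $s\le\vol(C)\le\vol(V)/2$, then w.h.p.\ the algorithm returns a set $S$ with
\[
\phi_H(S)=O\bigl(\sqrt{\phi_H(C)}\bigr)\quad\text{and}\quad\min\{\vol(S),\vol(V\setminus S)\}=\Omega(s).
\]
In particular, for $s=1$ it returns a set of conductance $O(\sqrt{\phi_H})$.
\end{thm}

\subsection{Algorithm}
\textsc{GlobalClustering}$(H,s)$.
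For each power of two $\phi\in[1/\Lambda,1]$, run \textsc{Search} with $\eta=1/3$, $k=3\Lambda/4$, and the test that always rejects.
If it does not fail, record the nonempty set $U_\tau$, over $U\in\cU$ and $\tau\ge0$, that minimizes
\begin{equation}\label{eq:ratio}
\frac{s+\cut(U_\tau)/\sqrt\phi}{\vol(U_\tau)}.
\end{equation}
Return a recorded set of least conductance.

\subsection{Proof of Theorem~\ref{thm:global}}
We have $|\cU|\le4$ and $\theta s=6$. By \eqref{eq:K2}, the numerator of \eqref{eq:ratio}, summed over $U$ and integrated over $[0,\theta]$, is $O(1)$.
By \eqref{eq:K3}, the minimum of \eqref{eq:ratio} is therefore $O(1)$.
A recorded set has volume at most $3\Lambda/4$, so its complement has at least one third of its volume. Thus it has conductance $O(\sqrt\phi)$, and both sides have volume $\Omega(s)$.

Take the value $\phi$ with $\phi_H(C)\le\phi<2\phi_H(C)$. Every rejected set $A$ has $\vol(A\cap C)\le\Lambda/2<\frac23\vol(A)$. Hence w.h.p.\ \textsc{Search} does not fail for this $\phi$.
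The cost is that of $O(\log N)$ calls to \textsc{Search}.\qed

\section{Conclusion}\label{sec:conclusion}
We have shown that the square-root guarantee of spectral graph partitioning holds for all hypergraphs, at the same cost up to polylogarithmic factors. An arbitrary seed and an exact volume bound can be imposed at the price of a factor $\mu^{-1/2}$.
Our results are theoretical: we have not optimized constants or logarithms, and we report no experiments.
It remains open whether the finer bound of~\cite{LM16} for hypergraphs with only large hyperedges can be reached with the same work and depth.

\appendix

\section{Proofs of Section~\ref{sec:ppr}}\label{app:ppr}

We have $|e||\bar x_e|^2\le\sum_{u\in e}|x(u)|^2$, and so $\sum_e w(e)|e||\bar x_e|^2\le\|x\|^2$. With the Cauchy--Schwarz inequality we get, for every $R>0$,
\begin{equation}\label{eq:small}
\sum_{|e|\le R}w(e)\sigma_e^2\le R\,\cE(x),\qquad
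\sum_{e}w(e)\sigma_e|\bar x_e|\le\sqrt{\cE(x)}\,\|x\|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
The integral is at most $\|x\|^2$, so we may assume $\phi\le1$. It equals
\[
\sum_e w(e)\Bigl(\max_{u\in e}|x(u)|^2-\min_{u\in e}|x(u)|^2\Bigr).
\]
Put $R=1/\sqrt\phi$. If $|e|>R$, then $\gamma_e\ge\sqrt\phi\,w(e)$, so these hyperedges contribute at most $\cT(x)/\sqrt\phi$.
For the others, the difference in parentheses is at most $2\sigma_e(2|\bar x_e|+2\sigma_e)$.
By \eqref{eq:small} they contribute at most $4\cE(x)/\sqrt\phi+4\sqrt{\cE(x)}\|x\|$. Finally, $\sqrt{\cE(x)}\|x\|\le\cE(x)/\sqrt\phi+\sqrt\phi\|x\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
For scalar $f$ we have $\cE(f)=f^\top Lf$, where $L$ is the Laplacian of the graph that puts a clique with edge weights $w(e)/|e|^2$ on each $e$.
Let $W_h=L+\diag(h+a)$. Then $x_h=W_h^{-1}\diag(a)\xi$.
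The matrix $W_h$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $W_h^{-1}\ge0$ entrywise.
Since $W_h\one\ge a$, the rows of $W_h^{-1}\diag(a)$ sum to at most $1$.
For $g\ge0$ we have $W_h^{-1}-W_{h+g}^{-1}=W_h^{-1}\diag(g)W_{h+g}^{-1}\ge0$ entrywise. This proves (a).

Part (c) follows as well, because $P_h=(I+\alpha^{-1}\diag(d)^{-1}(L+\diag(h)))^{-1}$, and $\diag(d)^{-1}(L+\diag(h))$ is self-adjoint and positive semidefinite.

For (b), expanding the quadratic $J_h$ at its minimizer gives $J_h(x)\ge F(h)+\sum_u h(u)|x(u)-x_h(u)|^2$. Hence, for every $x$,
\[
J_{h+g}(x)\ge F(h)+\sum_u g(u)\bigl(|x(u)-x_h(u)|^2+|x(u)|^2\bigr)\ge F(h)+\tfrac12\sum_u g(u)|x_h(u)|^2 .
\]

For (d), we have $\cE(\one_C)\le\cut(C)/4$. A hyperedge that meets $C$ is either cut by $C$ or contained in it, so
\[
\cT(\one_C)\le\cut(C)+\phi\sum_{e\subseteq C}w(e)|e|\le2\phi\,\vol(C).
\]
Admissibility gives $\cE_h\le\cE+4\cT$, which proves the first bound. For $\xi=\one_C$ and $a=\alpha d$, we have $\alpha\|P_h\one_C-\one_C\|^2\le F(h)\le J_h(\one_C)=\cE_h(\one_C)$, which proves the second.
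\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
We maintain numbers $\lambda_{e,u}$, initially $1/|e|$, and the vector $h$ they define. A hyperedge is \emph{full} once $\sum_{u\in e}\lambda_{e,u}\ge2$.
There is one phase for each threshold $\tau=1/2,1/4,\dots$, ending with the first value that is at most $1/(2\Lambda)$.
At the start of a phase, all pairs $(e,u)$ with $u\in e$ are \emph{live}. While some pair is live, we perform the following pass.
\begin{enumerate}
\item Estimate every $|x_h(u)|^2$ within additive error $\tau/2$.
\item Retire each live pair $(e,u)$ for which $e$ is full or the estimate at $u$ is at most $\tau$.
\item Double $\lambda_{e,u}$ for all pairs that are still live.
\end{enumerate}
Full hyperedges never change, so $\sum_{u\in e}\lambda_{e,u}<4$ and $h$ is admissible.
A pair that survives $j$ passes of a phase has $2^j/|e|\le\lambda_{e,u}<4$. So each phase has $O(\log N)$ passes, and there are $O(\log^2N)$ passes in total.

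Let $m_e$ be the final value of $\max_{u\in e}|x_h(u)|^2$.
If $e$ is not full at the end of phase $\tau$, then all its pairs were retired because of their estimates. By Proposition~\ref{prop:basic}(a), $m_e\le3\tau/2$.
Since $\sum_e\gamma_e\le\phi\Lambda$, the hyperedges that never become full contribute at most $\phi$ to $\cT(x_h)$.

Each pass at most doubles $h$, so Proposition~\ref{prop:basic}(b) applies to it. We credit $\frac12\gamma_e\Delta|x_h(u)|^2$ to $e$ whenever $\lambda_{e,u}$ grows by $\Delta$, where $x_h$ is taken before the pass. All credits together are at most the final value of $F(h)$.

Suppose $e$ becomes full in phase $\tau$. Then $m_e\le3\tau$: this follows from the previous phase, or from $m_e\le1$ if $\tau=1/2$.
The numbers $\lambda_{e,u}$ have grown by at least $1$ in total, and each increase happened at a vertex with $|x_h(u)|^2\ge\tau/2$.
So $e$ has credit at least $\gamma_e\tau/4\ge\gamma_em_e/12$. Summing over the full hyperedges completes the proof.
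\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
In this appendix $\mu=k/\Lambda\in(0,1]$ and $\psi=\sqrt{\phi/\mu}$, and hidden constants may depend on $\eta$.

\subsection{Partitioning a field}
Let $\Var(A)=\sum_{u\in A}d_u|x(u)-x_A|^2$, where $x_A$ is the degree-weighted mean of $x$ on $A$.

\begin{lem}\label{lem:partition}
Let $x$ be a field of dimension $O(\log N)$ with $\|x\|\le1$ and $\cE(x)+\cT(x)=O(\phi)$. An efficient procedure finds, w.h.p., a partition $\cP$ of $V$ into at most $3/\mu$ parts such that
\[
\sum_{A\in\cP:\ \vol(A)>k}\Var(A)\le\frac\eta{128}
\qquad\text{and}\qquad
\int_0^\infty\cut_\cP(\tau)\,d\tau=O(\psi).
\]
\end{lem}

\begin{proof}
\emph{Construction.}
Put $\rho=\sqrt\eta/60$ and $\ell=\lceil4\ln(1/(\rho^2\mu))\rceil$. For a vector $y\ne0$, let $\Phi(y)=(y/|y|,\ln|y|)$. We use two facts:
\begin{align}
|y'-y|\le|y|/2\ &\Longrightarrow\ |\Phi(y')-\Phi(y)|\le2|y'-y|/|y|,\label{eq:lip}\\
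|\Phi(y')-\Phi(y)|\le\rho\ &\Longrightarrow\ |y'-y|\le3\rho|y|.\label{eq:colip}
\end{align}
The first holds because the derivative of $\Phi$ at $y$ has norm $1/|y|$. The second holds because its premise gives $|y'-y|\le(\exp(\rho)-1)|y|+\rho|y|$.

Draw independent standard Gaussian vectors $g_1,\dots,g_\ell$ and independent uniform numbers $\omega_1,\dots,\omega_\ell\in[0,1)$. Define a word $b(y)\in\{0,1\}^\ell$ by
\[
b_i(y)=\lfloor g_i\cdot\Phi(y)/\rho+\omega_i\rfloor\bmod2 .
\]
Vertices with the same word $b(x(u))$ form a \emph{cell}, and each vertex with $x(u)=0$ is a cell by itself.
Each cell of volume greater than $k$ is a part of $\cP$. The other cells are packed into parts of volume at most $k$. There are at most $1+2\Lambda/k\le3/\mu$ parts.

\emph{The variance.}
Condition on $g_i$, and put $X=g_i\cdot(\Phi(y)-\Phi(y'))/\rho$. The probability that $b_i(y)\ne b_i(y')$ is the distance from $X$ to $2\mathbb Z$, which lies between $(1-\cos\pi X)/\pi$ and $|X|$.
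If $|\Phi(y)-\Phi(y')|>\rho$, the unconditional probability is thus at least $(1-\exp(-\pi^2/2))/\pi>1/4$. In that case
\[
\Pr[b(y)=b(y')]\le(3/4)^\ell\le\rho^2\mu .
\]
Now use $\Var(A)=\frac1{2\vol(A)}\sum_{u,z\in A}d_ud_z|x(u)-x(z)|^2$, summed over the cells of volume greater than $k$.
By \eqref{eq:colip}, the pairs whose images under $\Phi$ are within distance $\rho$ contribute at most $9\rho^2/2$. The other pairs contribute, in expectation, at most
\[
\frac{\rho^2\mu}{2k}\sum_{u,z\in V}2d_ud_z\bigl(|x(u)|^2+|x(z)|^2\bigr)\le2\rho^2 .
\]
By Markov's inequality, the sum is at most $28\rho^2\le\eta/128$ with probability at least $3/4$.

\emph{The cut: large hyperedges.}
The integral in the statement is at most $\|x\|^2\le1$, so assume $\psi\le1$.
Write it as $\sum_ew(e)c_e$, where $c_e$ is the integral over $\tau$ of the number of parts $U$ for which $U_\tau$ cuts $e$.
Put $R=1/\sqrt{\phi\mu}$. If $|e|>R$, then $\gamma_e\ge\psi w(e)$. Also $c_e\le(3/\mu)\max_{u\in e}|x(u)|^2$. So these hyperedges contribute at most $3\cT(x)/(\mu\psi)=O(\psi)$.

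\emph{The cut: small hyperedges.}
We show that every hyperedge satisfies
\begin{equation}\label{eq:edge}
\Ex\,c_e=O\bigl(\sigma_e^2+\sigma_e|\bar x_e|/\sqrt\mu\bigr).
\end{equation}
By \eqref{eq:small}, the hyperedges with $|e|\le R$ then contribute $O(R\phi+\sqrt{\phi/\mu})=O(\psi)$ in expectation.

Write $y=\bar x_e$ and $\sigma=\sigma_e$. Let $e'=\{u\in e:|x(u)-y|<|y|/2\}$, and call the other vertices of $e$ \emph{outliers}.
An outlier has $|x(u)|\le3|x(u)-y|$. So the sets $U_\tau$ that contain an outlier contribute at most $9\sigma^2$ to $c_e$. This settles the case $e'=\emptyset$; assume now that $e'\ne\emptyset$, so $y\neq 0$.

Every vertex of $e'$ has $|x(u)|\le3|y|/2$.
A set $U_\tau$ that contains all of $e'$ can cut $e$ only if there is an outlier, and then $|y|\le2\sigma$. Such sets contribute at most $9\sigma^2$.
Every remaining set $U_\tau$ that cuts $e$ also cuts $e'$. Let $Y+1$ be the number of parts that meet $e'$.
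If $Y=0$, these sets contribute at most $\max_{e'}|x|^2-\min_{e'}|x|^2\le6\sigma|y|$. If $Y\ge1$, they contribute at most $2Y(3|y|/2)^2$. Altogether,
\[
c_e\le18\sigma^2+6\sigma|y|+5Y|y|^2 .
\]

For $u\in e'$, let $t_u=|\Phi(x(u))-\Phi(y)|/\rho$, and let $t^2=\sum_{u\in e'}t_u^2$. By \eqref{eq:lip}, $t=O(\sigma/|y|)$. So it remains to prove $\Ex\,Y=O(t/\sqrt\mu)$.

Let $\Delta_u$ be the Hamming distance between $b(x(u))$ and $b(y)$, and put $j=\lceil\ell/200\rceil$.
Let $Y_1$ be the number of $u\in e'$ with $\Delta_u>j$. Let $Y_2$ be the number of distinct words $b(x(u))$, $u\in e'$, with $1\le\Delta_u\le j$. Then $Y\le\min\{3/\mu,Y_1\}+Y_2$.

The variable $\Delta_u$ is binomial with $\ell$ trials and success probability at most $t_u$. Hence
\[
\Pr[\Delta_u>j]\le\frac{\Ex[\Delta_u(\Delta_u-1)]}{j^2}\le200^2t_u^2 ,
\]
and $\Ex\min\{3/\mu,Y_1\}\le\sqrt{(3/\mu)\,\Ex Y_1}=O(t/\sqrt\mu)$.

For a fixed $i$, the probability that $b_i(x(u))\ne b_i(y)$ for some $u\in e'$ is at most
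\[
\frac2\rho\,\Ex\max_{u\in e'}\bigl|g_i\cdot(\Phi(x(u))-\Phi(y))\bigr|\le2t ,
\]
where we bounded the maximum by the square root of the sum of squares. So $\Pr[Y_2>0]\le2\ell t$.
Moreover, $Y_2$ is at most the size of a Hamming ball of radius $j$, which is at most $(200\exp(1))^j=O(\exp(\ell/30))$. Therefore
\[
\Ex Y_2=O\bigl(t\,\ell\exp(\ell/30)\bigr)=O\bigl(t\exp(\ell/8)\bigr)=O(t/\sqrt\mu).
\]
This proves \eqref{eq:edge}.

By Markov's inequality, both conclusions hold together with probability at least $1/2$. They can be checked efficiently, so $O(\log N)$ independent trials suffice.
\end{proof}

\subsection{The procedure}
Put $\alpha=72\phi/\eta$ and $t_{\max}=\lceil16\eta^{-1}\ln N\rceil$. Let $q=O(\log N)$ be the Johnson--Lindenstrauss dimension for $\delta=\eta/256$.
Round $t=1,\dots,t_{\max}$ of \textsc{Search} defines an operator $M_t$ as follows, where $G_t=\sum_{i<t}M_i$.
\begin{enumerate}
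\item Draw a fresh field $\zeta\colon V\to\RR^q$ with independent entries, those at $u$ having distribution $\mathcal N(0,1/(qd_u))$. Let $\xi$ be $\exp(G_t/2)\zeta$, scaled so that $\|\xi\|=1$.
\item Write $\xi=\xi^+-\xi^-$ with entrywise positive and negative parts. Apply Lemma~\ref{lem:absorb} to the $2q$-dimensional field $(\xi^+,\xi^-)$ with $a=\alpha d$. Put $P=P_h$ and $x=P\xi$.
\item Apply Lemma~\ref{lem:partition} to $x$, and test each part of volume greater than $k$. Let $\cU$ consist of all parts that were not rejected. If \eqref{eq:K1}--\eqref{eq:K3} hold, return $x$ and $\cU$.
\item Let $B$ be the set of vertices in $\bigcup\cU$ with $|x(u)|^2>\theta$. Let $\Pi$ be the operator that replaces a function by its degree-weighted mean on each rejected part, keeps its values on $B$, and sets it to zero elsewhere. Put $M_t=P(I-\Pi)P$.
\end{enumerate}
The procedure fails if no round returns.

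In Step~2, $|\xi(u)|\le1$ because $d_u\ge1$, so Lemma~\ref{lem:absorb} applies.
Comparison with the zero field shows that $F(h)\le\alpha$, both for the seed $(\xi^+,\xi^-)$ and for the seed $\xi$. In particular $\cE(x)\le\alpha$.
Since $P\xi^+$ and $P\xi^-$ are nonnegative, $|x(u)|^2\le|P\xi^+(u)|^2+|P\xi^-(u)|^2$, and so $\cT(x)\le12\alpha+\phi$. Also $\|x\|\le1$.
By Lemmas~\ref{lem:sweep} and~\ref{lem:partition}, w.h.p.\ \eqref{eq:K1} and \eqref{eq:K2} hold in every round.

The operator $\Pi$ is an orthogonal projection. Hence $0\preceq M_t\preceq I$, and $\langle f,M_tf\rangle=\|(I-\Pi)Pf\|^2$ for every field $f$.

\subsection{Some round succeeds}
Let $C$ be as in Lemma~\ref{lem:key}, and suppose that no round returns. We show that, on an event of high probability, \eqref{eq:K3} holds in some round. This is a contradiction.

Put $c=\one_C/\sqrt{\vol(C)}$. In every round $\vol(B)\le1/\theta=\eta s/2$, so
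\[
\|\Pi c\|^2=\sum_{A\text{ rejected}}\frac{\vol(A\cap C)}{\vol(A)}\cdot\frac{\vol(A\cap C)}{\vol(C)}+\frac{\vol(B\cap C)}{\vol(C)}\le1-\eta+\frac\eta2 .
\]
By Proposition~\ref{prop:basic}(d), $\|c-Pc\|^2\le\eta/8$. Therefore
\[
\langle c,M_tc\rangle\ge\bigl(\sqrt{\eta/2}-\sqrt{\eta/8}\bigr)^2=\eta/8 .
\]
Let $\beta_t=\tr(\exp(G_t)M_t)/\tr\exp(G_t)$. The Golden--Thompson inequality and $\exp(M_t)\preceq I+2M_t$ give $\tr\exp(G_{t+1})\le(1+2\beta_t)\tr\exp(G_t)$. Hence
\[
\frac{\eta\,t_{\max}}8\le\langle c,G_{t_{\max}+1}c\rangle\le\ln\tr\exp(G_{t_{\max}+1})\le\ln N+2\sum_t\beta_t .
\]
By the choice of $t_{\max}$, some round has $\beta_t\ge\eta/32$.

We now pass from $\beta_t$ to the field $\xi$. Some care is needed, because $M_t$ depends on $\xi$.
Let $X$ be the $n$-dimensional field obtained by applying $\exp(G_t/2)$ to the orthonormal basis $(\one_{\{z\}}/\sqrt{d_z})_{z\in V}$. Then $\langle X,M_tX\rangle=\beta_t\|X\|^2$.
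The field $\xi_0=\exp(G_t/2)\zeta$ is a Gaussian projection of $X$, and $X$ is fixed before $\zeta$ is drawn.
So w.h.p., in every round, the projection preserves all the quantities $|X(u)|^2$ and $|X(u)-X(z)|^2$ up to a factor $1\pm\delta$.

Let $Q$ be self-adjoint with nonnegative entries and row sums at most $1$. Then
\[
\langle f,(I-Q)f\rangle=\frac12\sum_{u,z}d_uQ(u,z)|f(u)-f(z)|^2+\sum_ud_u\bigl(1-(Q\one)(u)\bigr)|f(u)|^2 ,
\]
and all coefficients on the right are nonnegative. So the projection preserves this form up to $1\pm\delta$, for all such $Q$ at once.
Both $P\Pi P$ and $P^2$ are such operators, both are positive semidefinite, and $M_t=(I-P\Pi P)-(I-P^2)$.
It follows that $\langle\xi_0,M_t\xi_0\rangle\ge(\beta_t-2\delta)\|X\|^2$, while $\|\xi_0\|^2\le(1+\delta)\|X\|^2$. In the round found above,
\begin{equation}\label{eq:reward}
\|x-\Pi x\|^2=\langle\xi,M_t\xi\rangle\ge\frac{\eta/32-2\delta}{1+\delta}\ge\frac\eta{50}.
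\end{equation}
On the other hand, by the definition of $\Pi$ and Lemma~\ref{lem:partition},
\[
\|x-\Pi x\|^2=\sum_{A\text{ rejected}}\Var(A)+\sum_{u\in(\bigcup\cU)\setminus B}d_u|x(u)|^2\le\frac\eta{128}+\int_0^\theta\vol_\cU(\tau)\,d\tau .
\]
Since $\eta/50>2\cdot\eta/128$, this gives \eqref{eq:K3}.

\subsection{Cost and precision}\label{app:precision}
We store $M_t$ through its vector $h$, its rejected parts, and its set $B$. One multiplication by $M_t$ needs two linear systems.
The norm of $G_t$ is at most $t_{\max}=O(\log N)$, so a Taylor polynomial of degree $O(\log N)$ approximates $\exp(G_t/2)$ to any inverse polynomial error.
Step~1 therefore solves $O(q\,t_{\max}\log N)=O(\log^3N)$ systems, and Step~2 solves $O(\log^3N)$ systems as well.
All other operations, apart from the tests, are sums, sorting, and prefix sums over $\widetilde O(p)$ items. This proves the cost bounds of Lemma~\ref{lem:key}.

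It remains to account for inexact solutions.
The operators $M_t$ are defined exactly by the stored data, whatever errors led to those data. So the bound $\beta_t\ge\eta/32$ is unaffected.
Errors in the Taylor sum are amplified by at most $\exp(O(t_{\max}))=N^{O(1)}$, and $\|\xi_0\|^2\ge1/2$ w.h.p.
Thus $\xi$ and $x$ can be computed within $N^{-c}$ in norm for any constant $c$. We scale the computed $x$ down if its norm exceeds $1$.
Both $\sqrt{\cE}$ and $\sqrt{\cT}$ are seminorms bounded by $\|\cdot\|$. Hence the computed field still has $\cE(x)+\cT(x)=O(\phi)$, and it satisfies $\|x-\Pi x\|^2\ge\eta/64$ in place of \eqref{eq:reward}, which is enough.
Lemmas~\ref{lem:sweep} and~\ref{lem:partition} are applied to the computed field itself.

The same reasoning covers Lemma~\ref{lem:root}. Its proof needs only $x(v)^2>1/2$ and $\vol(A\setminus C)\le\eta_0s$, and both were established with room to spare.

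\section{A Counterexample to Sweeping a Single PPR Vector}\label{app:example}
We justify the remarks on~\cite{TMIY20} made in the introduction. Nothing in our proofs depends on this appendix.

Let $t$ be a large multiple of $4$. Let $Q$ be a complete graph on $t$ vertices with one edge $yz$ removed, and let $Q'$ be a complete graph on $t/4$ vertices.
Join $z$ to one vertex of $Q'$, and add two new vertices $v,u$ with edges $vu$ and $uy$. The edge $vu$ has weight $2$, and all other edges have weight $1$. Take $\mu=1/2$.

The set $C=\{v,u\}\cup Q'$ has cut $2$ and conductance $\Theta(1/t^2)$.
A set that splits $Q$ or $Q'$ has conductance $\Omega(1/t)$, and a set that contains $Q$ is too large. The only other sets containing $v$ are $\{v\}$, $\{v,u\}$, and $\{v\}\cup Q'$, and all three have larger conductance than $C$.
So $C$ is the unique optimal set, and $v$ is an interior vertex of it.

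Let $f$ be the degree-normalized PPR from $v$ with teleportation probability in $(0,1)$. (With probability $1$ the vector is supported on $v$ and does not order the other vertices.)
At each vertex other than $v$, the value of $f$ is positive and strictly smaller than its weighted average over the neighbors. So every vertex has a path to $v$ along which $f$ strictly increases.
By symmetry, $f$ is constant on $Q\setminus\{y,z\}$, and this set separates $Q'\cup\{z\}$ from $v$. Hence all of it precedes $Q'\cup\{z\}$ in the sweep order.
It carries a $16/17-o(1)$ fraction of the volume.
Therefore every sweep set of volume at most $\vol(V)/2$ plus the maximum degree avoids $Q'$ and contains at most $0.6t$ vertices of $Q$. Such a set has conductance $\Omega(1)$, whereas Theorem~5 of~\cite{TMIY20} would give $O(1/t)$.

Proposition~3 of~\cite{TMIY20} bounds the PPR at every vertex other than the seed by its stationary probability.
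In this graph, with teleportation probability $1/2$, the PPR at $u$ is at least $1/8$, while the stationary probability of $u$ is $O(1/t^2)$.

\end{document}
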